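# The Exact Worst-Case Cost of Selecting a Covariate before Testing Its Association with a Survival Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening tests for survival outcomes can be given a normal calibration by selecting a covariate on some subjects and testing it on others. This paper determines how much that can cost in sample size. Take any class of alternatives to independence that some test detects from $n$ right-censored observations, with both error probabilities tending to zero. We assume continuous survival times and a probability bounded away from zero of being at risk at the end of follow-up. The number of predictors is unrestricted.

Suppose that censoring may depend arbitrarily on the predictors, and that the given test is valid under such censoring. We convert it into a held-out log-rank test of one learned time-dependent covariate that is consistent with $(1+o(1))n/s$ subjects. Here $s$ is a lower bound on the limiting Kaplan–Meier curve at the end of follow-up. In the worst case, the factor $1/s$ cannot be improved by any two-stage test whose second stage uses only risk-set data. If instead censoring is independent and a bound on canonical correlations holds, the factor is $1$, and the resulting test is still valid under predictor-dependent censoring.

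## 1 Introduction

A genomic study with a time-to-event endpoint often begins by asking whether any of a very large number of predictors is related to that endpoint. A statistic that searches and tests on the same subjects has a complicated null distribution. Huang, Luedtke and McKeague (2021), building on Luedtke and van der Laan (2018), avoid this by stabilization: each subject evaluates a predictor chosen from the preceding subjects. They obtain a normal limit under conditions that include independent censoring and $\log p=o(n^{1/4})$, and they note that some power may be lost.

This raises a general question. How much must be lost by separating selection from testing, if the selection rule may be as elaborate as we please and the competitor is the best possible test? We answer it for consistent testing of the hypothesis that the survival time $T$ is independent of the predictors $U$. In an accelerated failure time model with independent errors, this is the global null hypothesis. In place of one coordinate of $U$, we select a time-dependent covariate $h(U,t)$. We then test it on new subjects by the log-rank (Cox score) statistic.

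Let $\tau$ be the end of follow-up and $S$ the limit of the Kaplan–Meier estimator. Assume that $T$ is continuous and that the probability of being at risk at $\tau$ is bounded below. Suppose that some test on $n$ subjects has both error probabilities tending to zero.

- If that test is valid under arbitrary predictor-dependent censoring and $S(\tau)\ge s$, then a held-out log-rank test is consistent with $(1+o(1))n/s$ subjects (Theorem 4.2). No model for the censoring or the hazard is used.
- The factor $1/s$ is exact in the worst case. The lower bound covers all two-stage tests whose second stage uses only risk-set data. It also covers all tests that remain valid when each subject's null law may depend on earlier subjects (Theorem 5.1).
- Under independent censoring and a bound on the canonical correlations between $U$ and $T\wedge\tau$, the factor is $1$ (Theorem 4.1).

Thus, when the Kaplan–Meier curve ends at $0.9$, selection costs asymptotically at most one ninth more subjects, whatever the form of the association. As the curve approaches zero, the worst-case cost is unbounded.

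The construction has three steps. First we use the data to manufacture observations from a null law. Under dependent censoring we need $1/s$ subjects for each such observation, and this is the source of the constant. Next we compress the given test into one that needs only $o(n)$ new subjects, so that later losses of constant factors are harmless. Finally we linearize the compressed test and express it as a log-rank contrast. For the lower bound, we let the censoring times certify that the survivors satisfy a linear constraint without revealing which one.

The cost of data splitting was studied for normal means by Moran (1973) and Cox (1975). Split tests are now known to attain optimal or nearly optimal rates for various specified classes of uncensored alternatives (Kim and Ramdas, 2024; Lundborg et al., 2024). The closest work is that of Gerber, Han and Polyanskiy (2023), who prove this for classifier-based tests over discrete, smooth and Gaussian sequence classes; see also Kübler et al. (2022). Fernández et al. (2023) give a kernel log-rank test of independence for censored data. Our results concern arbitrary classes of alternatives and give exact constants.

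The idea of extracting a predictor from a test by interpolating between two samples is the hybrid argument of Yao (1982). It was applied to learning by Vadhan (2017) and Kothari and Livni (2018). Marcussen, Putterman and Vadhan (2025) relate efficient testing from many observations to a Hellinger-type distance for one observation.

Section 2 gives notation, and Section 3 treats a single covariate. Section 4 contains the upper bounds and the construction, and Section 5 the lower bound. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries

We observe i.i.d. copies of $O=(U,X,\delta)\sim P$, where $X=T\wedge C$, $\delta=1(T\le C)$ and $C\le\tau$. The predictor $U$ lies in $\mathbb R^p$. Both $p$ and $P$ may vary arbitrarily with $n$. Write $W=(X,\delta)$, $N(t)=\delta 1(X\le t)$, $Y(t)=1(X\ge t)$ and $y(t)=P(X\ge t)$. Time integrals are over $(-\infty,\tau]$, and $Pf=\int f\,dP$. Fix $\eta>0$ and a level $\alpha\in(0,1/2)$.

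**(A.1)** $T$ has a continuous distribution.

**(A.2)** $y(\tau)\ge\eta$.

Let $\mathcal N$ consist of the laws for which (A.1) holds, $y(\tau)\ge\eta/2$, and $T$ is independent of $(U,C)$. When $T$ and $C$ are independent given $U$, the last condition just says that $T$ is independent of $U$. Let $\mathcal N^{\rm I}\subset\mathcal N$ be the subclass in which $C$ is also independent of $U$.

Classes $\mathcal A_n$ of alternatives are *detectable against* $\mathcal N$ if there are tests $\phi_n$ on $n$ subjects with
$$
e_n=\sup_{Q\in\mathcal N}Q^n\phi_n+\sup_{P\in\mathcal A_n}P^n(1-\phi_n)\to0 .
$$
Detectability against $\mathcal N^{\rm I}$ is defined in the same way. Thresholding at $1/2$ allows us to assume that $\phi_n\in\{0,1\}$.

Define
$$
\Lambda(t)=E\left[\frac{\delta1(X\le t)}{y(X)}\right],\qquad S=e^{-\Lambda},\qquad dM=dN-Y\,d\Lambda .
$$
Then $\Lambda$ is continuous, and $E\int a\,dM=0$ for every bounded function $a$ of time alone. Direct integration gives
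$$
(1-\delta)Y(t)e^{\Lambda(X)}=Y(t)e^{\Lambda(t)}-\int_{[t,\tau]}e^{\Lambda}\,dM. \tag{2.1}
$$
Taking expectations shows that
$$
H(du,dc)=e^{\Lambda(c)}P(U\in du,X\in dc,\delta=0)
$$
is a probability law, with $H(C\ge t)=y(t)/S(t)$. In particular, (A.2) implies $\Lambda(\tau)\le\log(1/\eta)$.

We associate three laws of $O$ with $P$.

- $Q^{\rm I}=P_U\otimes P_W$.
- Under $Q^{\rm D}$, the pair $(U,C)$ has law $H$, and $T$ is an independent continuous variable with survival function $S$ on $(-\infty,\tau]$.
- Under $R$, we draw a subject from $P$. If the subject is observed to fail at $t$, we replace its predictor by that of the next new subject with $X\ge t$.

## 3 Log-rank testing with a single covariate

Let $h(u,t)$ be bounded. In a sample of $m$ subjects, let $\bar h(t)$ and $\hat\sigma^2(t)$ be the mean and variance of $h(U_l,t)$ under the uniform distribution on the risk set $\{l:X_l\ge t\}$. Put
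$$
Z_m=\sum_{i=1}^m\delta_i\{h(U_i,X_i)-\bar h(X_i)\},\qquad V_m=\sum_{i=1}^m\delta_i\hat\sigma^2(X_i).
$$
With $z_\alpha$ the upper normal quantile, we reject when
$$
Z_m>z_\alpha\sqrt{V_m\vee v_m}. \tag{3.1}
$$
The deterministic floor $v_m\to\infty$ guards against nearly constant covariates. Define
$$
D(h)=E\int h(U,t)\,dM(t),\qquad 
\|h\|^2=\inf_a E\int\{h(U,t)-a(t)\}^2\{dN+Y\,d\Lambda\},
$$
where $a$ ranges over bounded functions of time. Adding such a function to $h$ changes none of $Z_m$, $V_m$ and $D(h)$. By Cauchy–Schwarz, $|D(h)|\le\sqrt2\|h\|$.

The following is a uniform version of standard log-rank theory.

**Theorem 3.1.** *Let $m\to\infty$ along any sequence of uniformly bounded covariates $h$ and of laws $P$ satisfying (A.1) and $y(\tau)\ge\eta/2$. Then*
$$
Z_m=(m-1)D(h)+O_p(\sqrt m\|h\|),\qquad V_m=O_p(m\|h\|^2).
$$
*If $P\in\mathcal N$, the probability of (3.1) is at most $\alpha+o(1)$.*

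The next lemma shows that contrasts between $P$ and the laws of Section 2 are log-rank drifts. Its independent-censoring case uses the hazard representation of Ritov and Wellner (1988) and Efron and Johnstone (1990). For $w=(x,\delta)$, set
$$
\kappa^{\rm I}(w,t)=-\frac{1(x\ge t)}{y(t)},\qquad 
\kappa^{\rm D}(w,t)=\frac{\delta 1(x\le t)e^{\Lambda(t)-\Lambda(x)}}{y(x)} .
$$
For either kernel, write $\mathcal Kf(u,t)=\int\kappa(w,t)f(u,w)\,P_W(dw)$.

**Lemma 3.2.** *Assume (A.1)–(A.2). For bounded $f$,*
$$
(P-R)f=D(f(\cdot,\cdot,1)),\qquad (R-Q)f=D(\mathcal Kf).
$$
*The second identity holds with $(Q,\kappa)=(Q^{\rm D},\kappa^{\rm D})$. It also holds with $(Q^{\rm I},\kappa^{\rm I})$ if $C$ is independent of $(T,U)$.*

## 4 Held-out log-rank test

A *held-out log-rank test* computes a uniformly bounded $h$ from training subjects and applies (3.1) to $m\to\infty$ other subjects. By Theorem 3.1, it has asymptotic level $\alpha$ uniformly over $\mathcal N$ and over the values of the training data.

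### 4.1 Main results

For independent censoring we use one further condition.

**(A.3)** The law of $(U,T\wedge\tau)$ has a square-integrable density with respect to the product of its marginals. Its nonlinear canonical correlations $\rho_1,\rho_2,\ldots$ satisfy $\prod_j(1-\rho_j^2)^{-1}\le B$ for a fixed $B$.

Here the $\rho_j$ are the singular values of the conditional expectation operator on mean-zero functions. The condition holds for jointly normal $(U,T)$ with multiple correlation $\varrho$ bounded away from one, since then $\rho_j\le\varrho^j$. It also holds when the density is bounded away from zero and infinity, as happens under (A.2) with bounded hazard ratios.

**Theorem 4.1.** *Suppose that every law in $\mathcal A_n$ satisfies (A.1)–(A.3) and has $C$ independent of $(T,U)$. If $\mathcal A_n$ is detectable against $\mathcal N^{\rm I}$, then there is a held-out log-rank test on $(1+o(1))n$ subjects whose power tends to one uniformly over $\mathcal A_n$.*

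**Theorem 4.2.** *Fix $s\in(0,1)$. Suppose that every law in $\mathcal A_n$ satisfies (A.1)–(A.2) and $S(\tau)\ge s$. If $\mathcal A_n$ is detectable against $\mathcal N$, then there is a held-out log-rank test on $(1+o(1))n/s$ subjects whose power tends to one uniformly over $\mathcal A_n$.*

In both theorems only $o(n)$ subjects are held out. The test depends on $\mathcal A_n$ only through $\phi_n$, a bound on $e_n$, and the constants in the assumptions.

**Remark 4.3.** Under the conditions of Theorem 4.1, every sharp sample-size threshold for consistent detection is attained with a normal critical value. The competitor may rely on independent censoring for its validity, whereas the held-out test does not. Theorem 4.2 places no condition on the dependence between $T$ and $C$ under the alternative.

### 4.2 Construction

We call the two settings case I (Theorem 4.1) and case D (Theorem 4.2), and drop the superscripts from $Q$ and $\kappa$. For an integer $L$, put
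$$
J=L^9,\quad K=L^9+L^8,\quad G=L^3,\quad k=\lceil n/J\rceil,\quad r=kK/G,\quad m=Lr .
$$
Let $L\to\infty$ so slowly that
$$
L\le\log n,\qquad 2^KK^J\le n,\qquad K^J(B^Je_n)^{1/2}\to0, \tag{4.1}
$$
where $B=1$ in case D. Then $r\sim n/L^3$ and $m\sim n/L^2$. Every sample below consists of new subjects. If a step runs out of its allotted subjects, we set $h=0$.

**Step 1: pilot estimates.** From $\lceil n/L\rceil$ subjects compute the at-risk fraction $\hat y$, truncated below at $\eta$. Also compute the Nelson–Aalen estimator $\hat\Lambda$, truncated above at $\log(1/\eta)$. Substituting these in $\kappa$ gives $\hat\kappa$.

**Step 2: paired blocks.** Form $K$ pairs $(A_i,A_i')$ of blocks of $k$ observations, using separate subjects for separate pairs.

- In case I, $A_i$ consists of $k$ subjects, and $A_i'$ is obtained by permuting their outcomes $W$ at random.
- In case D, take $\lceil(1+2/L)k/s\rceil$ subjects. The first $k$ form $A_i$. The sampler of Lemma D.1, run on the same subjects, produces a null block $A_i'$.

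**Step 3: a test on $r$ subjects.** Regard $\phi_n$ as a function of $J$ blocks by applying it to their first $n$ observations. For a list of $K$ blocks, let $\Upsilon$ be the least number of blocks that must be deleted so that $\phi_n$ rejects on no ordered $J$-tuple of distinct remaining positions.

Divide the $K$ positions into $G$ equal groups. The $l$th *hybrid list* has $A_i$ in the first $l$ groups and $A_i'$ elsewhere. Let $\Upsilon_l$ be its value of $\Upsilon$, and let $\hat l$ maximize $\Upsilon_l-\Upsilon_{l-1}$. Given $K/G$ new blocks, substitute them for group $\hat l$ of hybrid list $\hat l$. Set $\psi_0=1$ if the resulting value of $\Upsilon$ exceeds $(\Upsilon_{\hat l}+\Upsilon_{\hat l-1})/2$, and $\psi_0=0$ otherwise.

In case D take $\psi=\psi_0$. In case I take $\psi=(1+\psi_0-\psi_0^*)/2$, where $\psi_0^*$ averages $\psi_0$ over permutations of the outcomes within blocks. In both cases, symmetrize $\psi$ in its $r$ observations.

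**Step 4: a covariate.** Given two samples $(O_i^0)_{i\le m}$ and $(O_i^1)_{i\le m}$, define
$$
g(o)=E^*\psi\big(o,O_{i_2}^{\epsilon_2},\ldots,O_{i_r}^{\epsilon_r}\big). \tag{4.2}
$$
Here $E^*$ averages over uniformly chosen distinct indices, over $\vartheta$ uniform on $(0,1)$, and over i.i.d. Bernoulli$(\vartheta)$ variables $\epsilon_j$.

Generate $m$ observations from each of $P$, $R$ and $Q$. Allot $\lceil3m/\eta\rceil$ subjects to $R$. For $Q$, use $2m$ subjects in case I and Lemma D.1 in case D. Let $g_1$ be (4.2) with $O^1\sim P$ and $O^0\sim R$. Let $g_2$ be (4.2) with $O^1\sim R$ and $O^0\sim Q$. With $m$ further outcomes $W_1,\ldots,W_m$, put
$$
h(u,t)=g_1(u,t,1)+\hat{\mathcal K}g_2(u,t),\qquad 
\hat{\mathcal K}f(u,t)=\frac1m\sum_{l=1}^m\hat\kappa(W_l,t)f(u,W_l).
$$

**Step 5: validation.** Apply (3.1) to $m$ subjects, with $v_m=L$.

**Remark 4.4 (Computation).** The averages in (4.2), including those that define $\psi$, may be replaced by $r^3$ Monte Carlo draws. This changes $g$ by $O_p(r^{-3/2})$ in $L_2(P+R+Q)$, which does not affect the proof. By (4.1), the procedure then needs only polynomially many calls to $\phi_n$ and polynomially many other operations.

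## 5 Competing methods

One might hope to improve on $1/s$ by using a richer second stage, or by repeating the selection after each subject. We consider a broad class of each kind.

### Two-stage tests

The *risk-set data* of a sample consist of the predictors, the indicators $\delta_i$, the observed failure times, and the risk sets at those times. A *two-stage test* splits the sample into two parts of fixed sizes. For each value of the first part, it applies a test to the risk-set data of the second part. That test must have size at most $\alpha+o(1)$ over $\mathcal N$, uniformly in the first part. This class contains the held-out log-rank tests, and allows any valid second stage based on the partial likelihood.

### Sequentially valid tests

Consider all joint laws under which each subject, given its predecessors, has a law in $\mathcal N$. A test is *sequentially valid* if its rejection probability is at most $\alpha+o(1)$ uniformly over these joint laws. This is the guarantee given by a martingale argument that uses only the conditional null law of each new subject.

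**Theorem 5.1.** *Let $0<\eta<s<1$. There are classes $\mathcal A_n$, with at most $n$ binary predictors, that have the following properties.*

1. *Every law in $\mathcal A_n$ satisfies (A.1)–(A.3) with $B=2$, has $S(\tau)=s$, and has $T$ independent of $C$ given $U$.*
2. *$\mathcal A_n$ is detectable against $\mathcal N$.*
3. *For every $c<1/s$, each two-stage or sequentially valid test on at most $cn$ subjects has worst-case power over $\mathcal A_n$ at most $\alpha+o(1)$.*

Theorems 4.2 and 5.1 show that the worst-case factor for two-stage tests is exactly $1/s$. The example satisfies (A.3), so the contrast with Theorem 4.1 is due to the censoring.

## 6 Discussion

Theorems 4.1 and 4.2 accept any test with vanishing errors as input. This includes tests based on degenerate measures such as distance correlation, which Huang, Luedtke and McKeague (2021) identify as outside their theory. Under the stated conditions, whatever such a test detects can be expressed by one covariate and confirmed on a small validation sample.

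The results compare the sample sizes needed for consistency. They do not compare local power, and the $o(1)$ terms may decrease very slowly. The null hypothesis is independence, and we make no claim for the larger null hypothesis of zero correlation. Finally, the censoring in Theorem 5.1 is deliberately artificial. It would be useful to know which restrictions on predictor-dependent censoring restore the factor $1$.

# Appendix

## A Proof of Theorem 3.1

For the two stochastic bounds, subtract a function of time from $h$ so that the infimum defining $\|h\|$ is attained. Let $y_m$ be the empirical at-risk fraction. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\sup_t|y/y_m-1|=O_p(m^{-1/2})$. Put
$$
\chi(o,o')=\delta1(x'\ge x)\{h(u,x)-h(u',x)\}/y(x).
$$
Then
$$
Z_m=\frac1m\sum_{i\ne l}\chi(O_i,O_l)\frac{y(X_i)}{y_m(X_i)},\qquad E\chi=D(h),\qquad E\chi^2\le\frac4\eta\|h\|^2 .
$$
Replacing $y/y_m$ by one changes $Z_m$ by $O_p(m^{-1/2})O_p(m\|h\|)$. What remains is $m-1$ times a U-statistic with variance at most $2E\chi^2/m$. This proves the expansion of $Z_m$. Also
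$$
V_m\le\sum_i\frac{\delta_i}{my_m(X_i)}\sum_l1(X_l\ge X_i)h(U_l,X_i)^2=O_p(m\|h\|^2).
$$

Now let $P\in\mathcal N$. Condition on all the pairs $(U_i,C_i)$, on the history so far, and on the occurrence of an observed failure at a given time. The failing subject is then uniform on the risk set. Hence $Z_m$ is a sum of bounded martingale differences whose conditional variances sum to $V_m$.

Write each risk-set variance as an average of squared differences. This gives $V_m=(1+o_p(1))m^{-2}\sum_{i,l,l'}\gamma(O_i,O_l,O_{l'})$, where
$$
\gamma(o,o',o'')=\frac{\delta1(x'\wedge x''\ge x)\{h(u',x)-h(u'',x)\}^2}{2y(x)^2}.
$$
This kernel is nonnegative and bounded. Let $\omega_m=mE\gamma(O_1,O_2,O_3)$. Terms with repeated indices contribute $O(1)$, and the remaining terms have variance $O(\omega_m)$. Therefore
$$
V_m=(1+o_p(1))\{\omega_m+O_p(1+\sqrt{\omega_m})\}.
$$

By passing to subsequences, it suffices to treat two cases. If $\omega_m\to\infty$, then $V_m/\omega_m\to1$ in probability and the increments are uniformly $o(\sqrt{\omega_m})$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $Z_m/\sqrt{V_m}\to N(0,1)$ in distribution. If $\omega_m$ is bounded, Lenglart's inequality gives $Z_m=O_p(1)$, so (3.1) has vanishing probability. ∎

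## B Proof of Theorems 4.1 and 4.2

Step 2 uses $(1+o(1))n$ subjects in case I and $(1+o(1))n/s$ in case D. The other steps use $o(n)$. We always have $|h|\le1+\eta^{-2}$, so the procedure is a held-out log-rank test. It remains to show that its power tends to one along an arbitrary sequence $P\in\mathcal A_n$.

**Pilot estimates.** Put $\Delta=\|\hat y-y\|_\infty+\|\hat\Lambda-\Lambda\|_\infty$. Before truncation, with $\mathbb P$ the pilot empirical law,
$$
\hat\Lambda(t)-\Lambda(t)=\mathbb P\big[\delta1(X\le t)(1/\hat y-1/y)(X)\big]+(\mathbb P-P)\big[\delta1(X\le t)/y(X)\big].
$$
The DKW inequality controls the first term. The second is an empirical process over a bounded VC class. Truncation cannot increase either error, so
$$
\Delta=O_p(\sqrt{L/n})=o_p(m^{-1/2}). \tag{B.1}
$$

**The test on $r$ subjects.** We claim that
$$
P^r\psi-Q^r\psi\ge\tfrac12-o_p(1). \tag{B.2}
$$

In case I we use a result of Bai and Hsing (2005), in the general form of Jiao, Wu and Xu (2025, Theorem 1). Take $k$ i.i.d. pairs with a square-integrable density as in (A.3), and permute their second coordinates at random. The likelihood ratio of the result with respect to independent coordinates has second moment equal to the coefficient of $z^k$ in
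$$
(1-z)^{-1}\prod_{j\ge1}(1-z\rho_j^2)^{-1}.
$$
For $(U,T\wedge\tau)$ this coefficient is at most $B$. Independent censoring applies the same Markov kernel to both laws, so it cannot increase the second moment.

Since $Q\in\mathcal N^{\rm I}$, Cauchy–Schwarz shows that $\phi_n$ rejects on $J$ independent permuted blocks with probability at most $(B^Je_n)^{1/2}$. Lemma D.2 and (4.1) now give $P^r\psi_0\to1$ and $P^r\psi_0^*\to0$ in probability. Also $Q^r\psi_0=Q^r\psi_0^*$, and (B.2) follows.

In case D, condition on the pilot sample and assume that $\Delta\le L^{-2}$, an event whose probability tends to one. By Lemma D.1, the blocks $A_i'$ can be coupled to exact draws from $\hat Q^k$, where $\hat Q\in\mathcal N$. All $K$ couplings succeed with probability tending to one. Lemma D.2 therefore gives $P^r\psi\to1$ and $\hat Q^r\psi\to0$ in probability.

Furthermore, $\chi^2(\hat Q\,\|\,Q)=O(\Delta^2)$. By (B.1), the total variation distance between $\hat Q^m$ and $Q^m$ is $o_p(1)$. Since $r\le m$, this proves (B.2). It also allows us to treat the null sample in Step 4 as an exact sample from $Q$.

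**The covariate.** Each draw from $R$ uses one subject and a waiting time dominated by a geometric variable of mean $1/\eta$. Its allotment therefore suffices with probability tending to one.

Center $g_1$ under $(P+R)/2$ to obtain $f_1$, and center $g_2$ under $(R+Q)/2$ to obtain $f_2$. This changes $h$ only by a function of time. Lemma D.3, applied conditionally on $\psi$, gives
$$
r(P-R)f_1+r(R-Q)f_2=P^r\psi-Q^r\psi+O_p(L^{-1/2}), \tag{B.3}
$$
$$
(P+R)f_1^2+(R+Q)f_2^2=O_p(1/r). \tag{B.4}
$$

Let $\nu(du,dt)=E[1(U\in du)\{dN(t)+Y(t)d\Lambda(t)\}]$. This is the restriction of $P+R$ to $\{\delta=1\}$, so $\|f_1(\cdot,\cdot,1)\|=O_p(r^{-1/2})$. We also have, for a constant $C_\eta$,
$$
\iint\kappa(w,t)^2f(u,w)^2\,P_W(dw)\,\nu(du,dt)\le C_\eta(R+Q)f^2. \tag{B.5}
$$
To verify this, note that $|\kappa|\le\eta^{-2}$. For each subject, the measure $dN+Y\,d\Lambda$ has mass at most $1+\log(1/\eta)$ and is carried by $\{t\le X\}$. In case I these facts bound the integral by a multiple of $Qf^2$. In case D, the kernel restricts $w$ to points $(x,1)$ with $x\le t\le X$, and $P_W(dx,1)\le d\Lambda(x)$. The integral is then bounded by a multiple of
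$$
E\int Y(x)f(U,x,1)^2\,d\Lambda(x)\le Rf^2 .
$$

By (B.4) and (B.5), $\|\mathcal Kf_2\|_{L_2(\nu)}=O_p(r^{-1/2})$. Replacing $P_W$ by the empirical law of $m$ independent outcomes adds an error of order $O_p((mr)^{-1/2})$ in this norm. Replacing $\kappa$ by $\hat\kappa$ adds at most the same order, by (B.1) and the bound $|\hat\kappa-\kappa|\le O(\Delta)|\kappa|$. Thus
$$
\|\hat{\mathcal K}f_2-\mathcal Kf_2\|_{L_2(\nu)}=O_p\big((mr)^{-1/2}\big).
$$

Combining this with Lemma 3.2, (B.2) and (B.3) gives
$$
rD(h)\ge\tfrac12-o_p(1),\qquad r\|h\|^2=O_p(1).
$$
The validation sample is independent of $h$ and has size $Lr$. Theorem 3.1 yields $Z_m\ge L/2-o_p(L)$ and $V_m=O_p(L)$. Hence (3.1) holds with probability tending to one. ∎

## C Proof of Theorem 5.1

The construction uses the symmetric-matrix sharing scheme of Blom (1985). The idea of checking shares in pairs comes from verifiable secret sharing (Ben-Or, Goldwasser and Wigderson, 1988). All linear algebra is over $\mathbb F_2$.

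**The alternatives.** Put $q=\eta/s$ and $d=\lfloor(1-q)n-n^{3/4}\rfloor$. Write $U=(a,b)\in\mathbb F_2^d\times\mathbb F_2$, and let $\mathbf e$ be the first coordinate vector of $\mathbb F_2^d$. Fix an injection $\iota:\mathbb F_2^{d-1}\to(\tau-1,\tau]$ with $\iota(0)=\tau$. For each symmetric $d\times d$ matrix $\Gamma$, define $P_\Gamma$ as follows.

- With probability $s$, the subject is a *survivor* and $T$ is uniform on $(\tau,\tau+1)$. Otherwise $T$ is uniform on $(\tau-2,\tau-1)$.
- Independently, with probability $q$, the subject is *blank* and $U=0$.
- For a nonblank subject, $a$ is uniform. The bit $b$ equals $(\Gamma a)_1$ for a survivor and is an independent fair bit otherwise.
- The censoring time is $C=\iota((\Gamma a)_2,\ldots,(\Gamma a)_d)$.

Let $\mathcal A_n$ consist of these laws. Since $C$ is a function of $U$, it is independent of $T$ given $U$. All observed failures precede all censoring times, so $S(\tau)=s$. Also $y(\tau)\ge qs=\eta$.

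The predictor depends on $T$ only through the survivor indicator $I$, so at most one canonical correlation is nonzero. The two conditional laws of $U$ share a mixture component of weight $1/2$. Hence $E\operatorname{Var}(I\mid U)\ge\operatorname{Var}(I)/2$, which means that $\rho_1^2\le1/2$. This proves part 1.

**A test on $n$ subjects.** Set $\iota^{-1}=0$ outside the range of $\iota$. Associate with each subject the vector
$$
z=(a,v)\in\mathbb F_2^d\times\mathbb F_2^d,\qquad v=(b,\iota^{-1}(C)),
$$
which is observed whenever the subject is censored. The form $\langle z,z'\rangle=a\cdot v'+a'\cdot v$ is nondegenerate and satisfies $\langle z,z\rangle=0$. Put $\ell=\lceil\sqrt n\rceil$, and reject when both of the following hold:

(i) $\langle z_i,z_j\rangle=0$ for all censored subjects $i$ and $j$;

(ii) for every nonzero $\theta\in\mathbb F_2^{d+1}$, more than $2\ell$ subjects have $\theta\cdot U_i\ne0$.

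Under $P_\Gamma$, every censored subject has $z=(a,\Gamma a)$, so (i) follows from the symmetry of $\Gamma$. With probability tending to one, the number $n_1$ of nonblank subjects is at least $d+n^{3/4}/2$. For every nonzero $\theta$ other than $\theta^*=(\Gamma\mathbf e,1)$, the count in (ii) is Binomial$(n_1,1/2)$ given $n_1$. A union bound shows that (ii) fails for one of these $\theta$ with probability at most
$$
2^{d+1}(n+1)^{2\ell}2^{-n_1}\to0 .
$$
For $\theta^*$ the count is Binomial$(n,(1-q)(1-s)/2)$. Thus the power tends to one uniformly in $\Gamma$.

Under a law in $\mathcal N$, condition on all the pairs $(U_i,C_i)$, whether observed or not. Join $i$ and $j$ by an edge if $\langle z_i,z_j\rangle\ne0$, and take a maximal matching in this graph. The subjects are censored independently, each with probability at least $\eta/2$. If the matching has more than $\ell$ edges, then (i) has probability at most $(1-\eta^2/4)^\ell$.

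Otherwise, delete the at most $2\ell$ matched subjects. The remaining $z_i$ span a subspace contained in its own orthogonal complement, and so of dimension at most $d$. Their predictors are linear images of these vectors, so they are all annihilated by some nonzero $\theta\in\mathbb F_2^{d+1}$. Then (ii) fails. The size therefore tends to zero uniformly over $\mathcal N$, which proves part 2.

**Two-stage tests.** Draw $\Gamma$ uniformly. It suffices to bound the resulting average power. Call a sample *regular* if $\mathbf e$ and the vectors $a_i$ of its nonblank survivors are linearly independent and number at most $d-c'n$. Since $cs<1$, there is a $c'>0$ for which a sample of at most $cn$ subjects is regular with probability tending to one.

Condition on the survival times, the blank indicators, all the $a_i$, and the bits of the nonsurvivors. These are independent of $\Gamma$. For a regular sample, extend the independent vectors above to a basis $\beta_1,\ldots,\beta_d$. A change of basis is a bijection on symmetric matrices, so the entries $\beta_i^\top\Gamma\beta_j$, $i\le j$, are independent fair bits.

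The training data depend on $\Gamma$ only through the rows of this array that belong to nonblank training survivors. The bits $\mathbf e^\top\Gamma a_l$ of the nonblank validation survivors are distinct entries outside those rows and the corresponding columns. They are therefore independent fair bits given the training data.

Let $Q_0\in\mathcal N$ have $T$ as above and $C\equiv\tau$, with $U$ independent of $T$, equal to zero with probability $q$ and uniform otherwise. Risk-set data do not record the values of censoring times in $(\tau-1,\tau]$. Up to total variation $o(1)$, the validation risk-set data are thus independent of the training data and distributed as under $Q_0$. The average power is at most $\alpha+o(1)$.

**Sequentially valid tests.** After a regular history, a new uniform $a$ lies in the span of $\mathbf e$ and the earlier survivors' vectors with probability at most $2^{-c'n}$. Outside that span, the argument above shows that $\mathbf e^\top\Gamma a$ is a fair bit given $a$ and the history. So the conditional law of a new survivor's predictor is within $2^{-c'n}$ of the law of $U$ under $Q_0$.

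Now give $(U,T)$ its law under $Q_0$. Draw $C$, independently of $T$, from its conditional law given $U$, survival and the history, taking $C=\tau$ where this is undefined. The result belongs to $\mathcal N$. Since $C$ is observed only for survivors, it is within $2^{-c'n}$ of the true conditional law of the next observation.

Use $Q_0$ after irregular histories, and couple the two sequences one subject at a time. They differ with probability at most $cn2^{-c'n}+o(1)$. Sequential validity then bounds the average power by $\alpha+o(1)$. ∎

## D Proof of lemmas for Theorems 4.1 and 4.2

**Proof of Lemma 3.2.** The laws $P$, $R$ and $Q^{\rm D}$ agree on $\{\delta=0\}$. On $\{\delta=1\}$,
$$
R(du,dx,1)=P(U\in du,X\ge x)\,d\Lambda(x),\qquad 
Q^{\rm D}(du,dx,1)=H(du,C\ge x)S(x)\,d\Lambda(x).
$$
The first identity follows at once. By (2.1) and Fubini's theorem,
$$
(R-Q^{\rm D})f=E\int f(U,x,1)e^{-\Lambda(x)}\int_{[x,\tau]}e^{\Lambda(t)}\,dM(t)\,d\Lambda(x)=D(\mathcal Kf),
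$$
where we used $d\Lambda(x)=P_W(dx,1)/y(x)$.

Under independent censoring, $\Lambda$ is the cumulative hazard of $T$. For fixed $(u,c)$, put $a(t)=f(u,t\wedge c,1(t\le c))$. Let $\bar a(t)=E[a(T)\mid T\ge t]$, computed under the marginal law of $T$. Then $d\bar a=(\bar a-a)\,d\Lambda$ and $\bar a(c)=f(u,c,0)$. It follows that, for a subject with $(U,C)=(u,c)$,
$$
f(O)-\bar a(-\infty)=\int\{f(u,t,1)-\bar a(t)\}\,dM(t).
$$
The left side has expectation $(P-Q^{\rm I})f$. On the right, $dM(t)$ is $1(C\ge t)$ times a measure that depends only on $T$. Integrating out $C$ therefore allows us to replace $\bar a(t)$ by
$$
\frac1{y(t)}\int1(x\ge t)f(u,w)\,P_W(dw)=-\mathcal Kf(u,t).
$$
Hence $(P-Q^{\rm I})f=D(f(\cdot,\cdot,1))+D(\mathcal Kf)$. Subtracting the first identity completes the proof. ∎

**Lemma D.1 (Sampling a null law).** *Assume (A.1)–(A.2) and $S(\tau)\ge s$. Fix pilot estimates with $\Delta\le L^{-2}$, where $L$ is large. There is a law $\hat Q\in\mathcal N$ with $|d\hat Q/dQ^{\rm D}-1|\le C_0\Delta$ that has the following property. For every $k$, the sampler below uses at most $\lceil(1+2/L)k/s\rceil$ subjects, and its output is within $C_0\exp\{-k/(C_0L^2)\}$ of $\hat Q^k$ in total variation. The constant $C_0$ depends only on $\eta$ and $s$.*

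*Proof.* Put $\lambda=(1+1/L)k/s$ and use a Poisson$(\lambda)$ number of subjects. The censored subjects and the observed failure times form independent Poisson processes. The latter has intensity $\lambda y\,d\Lambda$.

Retain a subject censored at $c$ with probability $\min\{1,se^{\hat\Lambda(c)}\}$. Because $se^{\Lambda(c)}\le1$, this probability equals $se^{\Lambda(c)}(1+O(\Delta))$. The retained pairs $(U,C)$ are therefore i.i.d. from a law $\hat H$ with $d\hat H/dH=1+O(\Delta)$. Their number is Poisson with mean $\lambda s(1+O(\Delta))$. Keep the first $k$.

Give each observed failure time $t$ an independent mark $\xi$, uniform on $(0,\lambda\hat y(t)]$. The marked times form a Poisson process with intensity $(y/\hat y)\,d\Lambda\,d\xi$ on the region $\{0<\xi\le\lambda\hat y(t)\}$. Rank the $k$ retained pairs by decreasing $C$. The pair of rank $i$ fails at the first time $t\le C$ whose mark lies in $(i-1,i]$. If there is no such time, it is censored at $C$. Output the observations in the order in which the pairs were retained.

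Suppose that the marked process were extended independently to all $\xi>0$. Disjoint strips are independent, so the output would be an i.i.d. sample from the following law $\hat Q$: the pair $(U,C)$ has law $\hat H$, and $T$ is independent with hazard $(y/\hat y)\,d\Lambda$. This law has density $1+O(\Delta)$ with respect to $Q^{\rm D}$. In particular $\hat Q(X\ge\tau)\ge\eta/2$, so $\hat Q\in\mathcal N$.

The actual output can differ from this ideal output in only three ways:

- the Poisson number of subjects exceeds the allotment;
- fewer than $k$ pairs are retained;
- for some $t\le\tau$, more than $\lambda\hat y(t)$ of the $k$ pairs have $C\ge t$.

Poisson tail bounds handle the first two. For the third, $H(C\ge t)=y(t)/S(t)\le y(t)/s$, so
$$
\lambda\hat y(t)/k-\hat H(C\ge t)\ge\eta/L-O(\Delta)
$$
uniformly in $t$. The DKW inequality gives the stated bound. ∎

**Lemma D.2 (Compression).** *Let $(A_i,A_i')$, $i\le K$, be i.i.d. pairs with marginals $\mu$ and $\mu'$. Suppose that $\mu^J(1-\phi_n)\le e$ and $(\mu')^J\phi_n\le e$. Then each of $E[\mu^{K/G}(1-\psi_0)]$ and $E[(\mu')^{K/G}\psi_0]$ is at most $2K^Je+8/L$.*

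*Proof.* Except with probability $2K^Je$, the test $\phi_n$ rejects on every ordered $J$-tuple of the $A_i$ and on no such tuple of the $A_i'$. In that event $\Upsilon_0=0$ and $\Upsilon_G=K-J+1$. Consequently
$$
\Upsilon_{\hat l}-\Upsilon_{\hat l-1}\ge(K-J)/G=L^5 .
$$

Changing one block changes $\Upsilon$ by at most one, since that block can be deleted. Let $\Upsilon_l^+$ be the value of $\Upsilon$ when group $l$ of hybrid list $l$ is replaced by new blocks from $\mu$. Given the other groups, $\Upsilon_l^+$ and $\Upsilon_l$ are i.i.d. By the Efron–Stein inequality, each has conditional variance at most $K/(2G)$. Chebyshev's inequality and a union bound give
$$
\Pr\Big(\max_l|\Upsilon_l^+-\Upsilon_l|\ge L^5/2\Big)\le4K/L^{10}\le8/L .
$$
Outside the two exceptional events, $\psi_0=1$ on the new blocks. For new blocks from $\mu'$, compare with $\Upsilon_{l-1}$ in the same way. ∎

**Lemma D.3 (Linearization).** *Let $\psi$ be a symmetric $[0,1]$-valued function of $r$ observations, and let $m\ge4r$. Let $(O_i^0,O_i^1)$, $i\le m$, be i.i.d. pairs with marginals $\mu_0$ and $\mu_1$. Then the function $g$ in (4.2) satisfies*
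$$
E\{r(\mu_1-\mu_0)g-(\mu_1^r-\mu_0^r)\psi\}^2\le\frac{9r}m,\qquad 
E\operatorname{Var}_{(\mu_0+\mu_1)/2}(g)\le\frac1r .
$$

*Proof.* Fix $\vartheta\in(0,1)$ and put $\mu_\vartheta=\vartheta\mu_1+(1-\vartheta)\mu_0$. Let $g_\vartheta^{-i}$ be the average (4.2) with $\vartheta$ fixed and index $i$ excluded. Then $g=m^{-1}\sum_i\int_0^1g_\vartheta^{-i}\,d\vartheta$. Let $F_\vartheta$ be the analogous average of $\psi$ with all $r$ arguments taken from the sample. Differentiation in $\vartheta$ gives
$$
F_\vartheta'=\frac rm\sum_i\{g_\vartheta^{-i}(O_i^1)-g_\vartheta^{-i}(O_i^0)\}.
$$
With $\zeta_i=g_\vartheta^{-i}(O_i^1)-g_\vartheta^{-i}(O_i^0)-(\mu_1-\mu_0)g_\vartheta^{-i}$, we obtain
$$
F_1-F_0=r(\mu_1-\mu_0)g+\frac rm\int_0^1\sum_i\zeta_i\,d\vartheta. \tag{D.1}
$$

Let $\psi^{(j)}$ be the kernel of order $j$ in the Hoeffding (1948) decomposition of $\psi$ under $\mu_\vartheta^r$, and let $\sigma_j^2$ be its second moment. Then $\sum_{j\ge1}\binom rj\sigma_j^2\le1/4$. Up to a term that does not depend on $o$,
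$$
g_\vartheta^{-i}(o)=\sum_{I\not\ni i,\ |I|<r}w_{|I|}\Psi_I(o),\qquad 
w_j=\binom{r-1}j\Big/\binom{m-1}j\le4^{-j}.
$$
Here $\Psi_I(o)$ is the average of $\psi^{(|I|+1)}(o,(O_l^{\epsilon_l})_{l\in I})$ over the $\epsilon_l$. It integrates to zero over each pair indexed by $I$. By Jensen's inequality, $E\mu_\vartheta\Psi_I^2\le\sigma_{|I|+1}^2$.

It follows that $\zeta_i=\sum_Iw_{|I|}\zeta_{i,I}$, where
$$
\zeta_{i,I}=\Psi_I(O_i^1)-\Psi_I(O_i^0)-(\mu_1-\mu_0)\Psi_I
$$
integrates to zero over each pair indexed by $I\cup\{i\}$. The inequality $\vartheta(1-\vartheta)(a-b)^2\le\vartheta a^2+(1-\vartheta)b^2$ gives
$$
E\zeta_{i,I}^2\le\frac{\sigma^2_{|I|+1}}{\vartheta(1-\vartheta)} .
$$
Terms with different sets $I\cup\{i\}$ are orthogonal, and a set of size $j+1$ arises from $j+1$ terms. Moreover,
$$
\binom{m-1}jw_j=\frac{j+1}r\binom r{j+1},\qquad (j+1)^2w_j\le1 .
$$
Therefore
$$
E\Big(\sum_i\zeta_i\Big)^2\le\frac m{\vartheta(1-\vartheta)}\sum_j(j+1)\binom{m-1}jw_j^2\sigma_{j+1}^2\le\frac m{4r\vartheta(1-\vartheta)} .
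$$

By Minkowski's inequality, the last term of (D.1) has $L_2$ norm at most $(\pi/2)\sqrt{r/m}$. The U-statistics $F_0$ and $F_1$ have means $\mu_0^r\psi$ and $\mu_1^r\psi$, and each has variance at most $r/(4m)$. Since $1+\pi/2<3$, the first assertion follows.

The same expansion gives
$$
E\operatorname{Var}_{\mu_\vartheta}(g_\vartheta^{-i})\le\sum_j\binom{m-1}jw_j^2\sigma_{j+1}^2\le\frac1{4r}.
$$
Since $\mu_\vartheta\ge2\min(\vartheta,1-\vartheta)\mu_{1/2}$, another application of Minkowski's inequality yields
$$
\{E\operatorname{Var}_{\mu_{1/2}}(g)\}^{1/2}\le\frac1{2\sqrt r}\int_0^1\{2\min(\vartheta,1-\vartheta)\}^{-1/2}\,d\vartheta=\frac1{\sqrt r}.\qquad∎
$$
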